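# A short proof of asymptotic normality for truncated importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ionides (2008) showed that truncated importance sampling estimators of an integrable function are asymptotically normal about their own means when the threshold tends to infinity and is $O(n^{1/2})$. This covers truncation of the summands and, for bounded integrands, truncation of the weights. The original proof checks a limit criterion for triangular arrays, separately for finite and infinite variance. We give a proof in which one inequality, an instance of Fatou's lemma, handles both situations, and no central limit theorem is quoted. The original statement also claims that a bounded conditional mean of the integrand given the weight can replace boundedness. A counterexample shows this clause to be false, and we prove a substitute under a bound on the ratio of the third and second conditional absolute moments.

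**Key Words:** Monte Carlo; Central limit theorem; Fatou's lemma.

## 1 Introduction

Importance sampling estimates $H=\int h(x)f(x)\,dx$, for a target density $f$, from independent draws $X_1,\dots,X_n$ with a proposal density $g$. With weight function $w=f/g$, the usual estimator is

$$H_n=\frac1n\sum_{i=1}^n h(X_i)w(X_i).\tag{1}$$

Since the variance of (1) can be infinite, Ionides (2008) studied two modifications based on a non-random threshold $\tau_n>0$,

$$H_n'=\frac1n\sum_{i=1}^n h(X_i)\big(w(X_i)\wedge\tau_n\big),\qquad H_n''=\frac1n\sum_{i=1}^n\big(h(X_i)w(X_i)\wedge\tau_n\big)\vee(-\tau_n).\tag{2}$$

Here $\wedge$ and $\vee$ denote minimum and maximum. Later developments include Pareto smoothing of the largest weights (Vehtari et al., 2024) and concentration bounds for $H_n'$ (Liang et al., 2025).

Our subject is Theorem 1 of Ionides (2008), which gives Gaussian limits for (2) without assuming a finite variance or regular tails. Its proof rests on a criterion of Gnedenko and Kolmogorov (1954, Section 26, Theorem 2). That criterion has two conditions, and each is verified once for finite variance and once for infinite variance. We know of no other published proof in this generality. In related work, Chakrabarty and Samorodnitsky (2012) apply Lindeberg's theorem to truncated variables with regularly varying tails, and Hahn et al. (1990) study sums censored at a data-dependent level.

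Section 2 states the theorem and explains the idea of the shorter proof. Section 3 shows that one parenthetical clause of the original statement is false. Section 4 compares the proofs and identifies the borrowed ingredients. The proofs of the theorems are in Appendix A.

## 2 Asymptotic normality

Let $X$ have density $g$, and put $Y=h(X)w(X)$. Throughout, we assume $\int|h(x)|f(x)\,dx<\infty$, so that $H$ exists and $E|Y|<\infty$. Convergence in distribution is written $\Rightarrow$.

**Theorem 1** (Ionides, 2008). *Let $\tau_n\to\infty$ with $\tau_n=O(n^{1/2})$. Let $T_n=H_n''$, or let $T_n=H_n'$ with $h(X)$ bounded. If $Y$ is not almost surely constant, then*

$$\frac{T_n-E[T_n]}{\sqrt{\mathrm{Var}(T_n)}}\Rightarrow N(0,1).\tag{3}$$

*If $Y$ is almost surely constant, then $\sqrt n\,(T_n-E[T_n])\to0$ in mean square.*

The centering and scaling in (3) are those of Ionides (2008, equation 14). The last sentence of the theorem makes explicit the degenerate Gaussian limit for a zero-variance proposal, where the ratio in (3) can be undefined.

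The idea of the proof is to divide by the *cube* of the standard deviation. Let $D_n$ be a centered, truncated summand, with variance $\sigma_n^2$. The customary variable $D_n^2/\sigma_n^2$ has mean one, but it tends to zero almost surely when $\mathrm{Var}(Y)=\infty$, so limit and expectation cannot always be exchanged. For $D_n^2/\sigma_n^3$, whose mean is $1/\sigma_n$, they always can. Truncation at order $n^{1/2}$ is just what is needed for a multiple of this variable to dominate $|D_n|^3/(\sigma_n^3\sqrt n)$, which controls the error of the normal approximation.

The original statement adds, in parentheses, that for $H_n'$ it is enough for $E[h(X)\mid w(X)]$ to be bounded. Section 3 disproves this. The following conditional hypothesis does suffice.

**Theorem 2.** *Let $\tau_n\to\infty$ with $\tau_n=O(n^{1/2})$, and suppose that for some constant $K$,*

$$E\big[|h(X)|^3\mid w(X)\big]\le K\,E\big[h(X)^2\mid w(X)\big]<\infty\quad\text{almost surely}.\tag{4}$$

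*Then the conclusions of Theorem 1 hold for $T_n=H_n'$.*

Condition (4) holds if $|h|\le K$. It also holds if the conditional third absolute moment is bounded and the conditional second moment is bounded away from zero.

## 3 A toy counterexample

We construct $f$, $g$ and $h\ge0$ such that $E[h(X)^p\mid w(X)]$ is bounded for every $p>0$, but $H_n'$ with $\tau_n=n^{1/2}$ is not asymptotically normal.

Let $g$ be uniform on $(0,1)$, so that $w=f$. The indices $a$ and $b$ range over $\{2!,3!,4!,\dots\}$. Choose disjoint intervals $I_a\subset(0,1)$ of length $8^{-a}$, and subintervals $J_a\subset I_a$ of length $16^{-a}$. Set $f=4^a$ on $I_a$, and elsewhere set

$$f=\frac{1-\sum_a2^{-a}}{1-\sum_a8^{-a}}\in(0,1),$$

which makes $f$ a density. Set $h=a$ on $J_a$ and $h=0$ elsewhere. Then $H=\sum_a a4^{-a}<\infty$. The conditional moment $E[h(X)^p\mid w(X)]$ equals $a^p2^{-a}$ on $I_a$ and zero elsewhere, so it is bounded for each $p$.

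Take $a=k!$ and $n=16^a$, so that $\tau_n=4^a$. The truncated summand is

$$h\cdot(w\wedge\tau_n)=a\sqrt n\,\mathbf 1_{J_a}+R_n,\qquad R_n=\sum_{b\ne a}b\,(4^b\wedge4^a)\,\mathbf 1_{J_b}.$$

There are fewer than $k$ indices $b<a$, each at most $a/k$, while $b>a$ implies $b\ge2a$. Therefore, as $k\to\infty$,

$$E[R_n(X)^2]=\sum_{b<a}b^2+\sum_{b>a}b^2\,16^{a-b}\le\frac{a^2}{k}+\sum_b b^24^{-b}=o(a^2).$$

Let $N_n$ count the sample points in $J_a$. Then $N_n$ is binomial with parameters $n$ and $1/n$, and

$$\frac{\sqrt n}{a}\big(H_n'-E[H_n']\big)=N_n-1+\varepsilon_n,\qquad E[\varepsilon_n^2]=\frac{\mathrm{Var}(R_n(X))}{a^2}\to0.\tag{5}$$

The variance of the left side of (5) thus tends to one. Along this subsequence, the ratio in (3) converges in distribution to $N-1$, where $N$ is Poisson with mean one.

No other non-random centering and scaling gives a non-degenerate normal limit. Indeed, by the convergence of types theorem (Billingsley, 1995, Theorem 14.2), two non-degenerate limit laws obtained from one sequence by affine normalizations are affine images of each other.

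## 4 Discussion

The proof of Theorem 1 in Appendix A consists of convergence of the first two moments, the inequality (7), and a Taylor expansion. It dispenses with the Gnedenko–Kolmogorov criterion, the second truncation at level $\epsilon\sigma_n\sqrt n$ that the criterion involves, and the separate arguments for finite and infinite variance. The original proof could also be shortened by quoting Lindeberg's theorem, but the usual verification of Lindeberg's condition retains both the second truncation and the two cases.

Proposition 1 below also treats the two estimators together, since it does not require the summand to be a clipped copy of one fixed variable. Ionides (2008) passes to $H_n'$ by applying his proposition to $w(X)$. As written, that step covers only constant $h$, although his argument adapts to bounded $h$.

The ingredients are classical. Controlling a characteristic function by a third moment is Lyapunov's method (see Billingsley, 1995, Section 27). Applying Fatou's lemma to the gap between a sequence and a varying upper bound is the standard proof of the extended dominated convergence theorem (Pratt, 1960). The contribution to the proof made here is the choice of $D_n^2/\sigma_n^3$ as that upper bound.

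As in the original theorem, the limit (3) is centered at $E[T_n]$, so a confidence interval for $H$ needs a separate bound on the bias. We do not treat the faster thresholds that Ionides (2008, Theorem 2) considers under power-law tails.

## A Proofs of asymptotic normality

Besides dominated convergence and Fatou's lemma, we use Lévy's continuity theorem: if the characteristic functions of a sequence of random variables converge pointwise to $e^{-t^2/2}$, then the sequence converges in distribution to $N(0,1)$ (Billingsley, 1995, Theorem 26.3). As usual, $1/\infty=0$.

**Proposition 1.** *Let $Y$ be integrable and not almost surely constant. Suppose that $Y_n\to Y$ almost surely and $|Y_n|\le|Y|\wedge C\sqrt n$ for a constant $C$. Put $D_n=Y_n-E[Y_n]$ and $\sigma_n^2=E[D_n^2]$, and let $S_n$ be a sum of $n$ independent copies of $D_n$. Then $S_n/(\sigma_n\sqrt n)\Rightarrow N(0,1)$.*

*Proof.* Rescale so that $C=1/2$, which gives $|D_n|\le\sqrt n$. Dominated convergence gives $E[Y_n]\to E[Y]$. Fatou's lemma and $Y_n^2\le Y^2$ give $E[Y_n^2]\to E[Y^2]\le\infty$. Hence

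$$D_n\to D:=Y-E[Y]\ \text{ almost surely},\qquad \sigma_n^2\to\sigma^2:=E[D^2].\tag{6}$$

Since $Y$ is not constant, $0<\sigma\le\infty$, and for large $n$ we may define $L_n=E|D_n|^3/(\sigma_n^3\sqrt n)$. By Fatou's lemma,

$$\frac1\sigma=E\Big[\frac{D^2}{\sigma^3}\Big]\le\liminf_{n\to\infty}E\Big[\frac{D_n^2}{\sigma_n^3}\Big(1-\frac{|D_n|}{\sqrt n}\Big)\Big]=\frac1\sigma-\limsup_{n\to\infty}L_n,\tag{7}$$

where the first equality reads $0=0$ if $\sigma=\infty$. Thus $L_n\to0$.

Fix a real $t$. Independence and the Taylor bound $|e^{ix}-1-ix+x^2/2|\le|x|^3/6$ give

$$E\exp\Big(\frac{itS_n}{\sigma_n\sqrt n}\Big)=\Big(1-\frac{t^2/2+r_n}{n}\Big)^n,\qquad |r_n|\le\frac{|t|^3L_n}{6}.\tag{8}$$

This tends to $e^{-t^2/2}$, and the continuity theorem completes the proof. □

*Proof of Theorem 1.* Take $Y_n=(Y\wedge\tau_n)\vee(-\tau_n)$ for $H_n''$, and $Y_n=h(X)(w(X)\wedge\tau_n)$ for $H_n'$. Both choices satisfy $Y_n\to Y$ and $|Y_n|\le|Y|\wedge C\sqrt n$ for some $C$, so Proposition 1 gives (3). If $Y$ is constant, then (6) holds with $\sigma=0$, so $n\mathrm{Var}(T_n)=\sigma_n^2\to0$. □

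*Proof of Theorem 2.* Write $h=h(X)$ and $w=w(X)$. Let $Y_n=h\cdot(w\wedge\tau_n)$, with $D_n$, $\sigma_n$ and $L_n$ as above. Jensen's inequality and (4) give $E[h^2\mid w]^{3/2}\le K\,E[h^2\mid w]<\infty$. Hence $E[h^2\mid w]\le K^2$, and $s_n^2=E[Y_n^2]$ is finite.

The limits in (6) used only integrability of $Y$, $Y_n\to Y$ and $|Y_n|\le|Y|$, so they still hold. They settle the case of constant $Y$ as before. Otherwise $s_n^2\to s^2=E[Y^2]\in(0,\infty]$, and $s_n^2/\sigma_n^2=1+E[Y_n]^2/\sigma_n^2$ is bounded for large $n$.

Put $B_n=(w\wedge\tau_n)/\tau_n$, so that $0\le B_n\le1$ and $B_n\to0$ almost surely. As in (7),

$$\frac1s\le\liminf_{n\to\infty}E\Big[\frac{Y_n^2}{s_n^3}(1-B_n)\Big]=\frac1s-\limsup_{n\to\infty}\frac{E[B_nY_n^2]}{s_n^3},$$

so $E[B_nY_n^2]/s_n^3\to0$. Conditioning on $w$ and using (4) gives $E|Y_n|^3\le K\tau_nE[B_nY_n^2]$. The inequalities of Minkowski and Jensen give $E|D_n|^3\le8E|Y_n|^3$. Consequently

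$$L_n\le8K\,\frac{\tau_n}{\sqrt n}\Big(\frac{s_n}{\sigma_n}\Big)^3\,\frac{E[B_nY_n^2]}{s_n^3}\to0,$$

and (8) yields (3). □
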